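# A quasianalytic barrier for threshold-free perceptrons with bounded inner weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a well-chosen activation can improve the exponent $r/d$ with which 1-hidden layer perceptrons approximate the unit ball of $C^r([0,1]^d)$, when there are no thresholds and the inner weights are positive and bounded. The output weights are unrestricted. If the activation is analytic at $0$, or merely lies in a quasianalytic Denjoy–Carleman class, the answer is no: for infinitely many widths $n$, the error is at least $n^{-r/d}$ up to logarithms. Every non-quasianalytic class, by contrast, contains an activation achieving $n^{-r/(d-1)}$ when $d\ge2$, and any prescribed rate when $d=1$. An entire activation achieves these faster rates once small inner weights of both signs are allowed.

## 1. Introduction

In 1995, Attali and Pagès [1] used the Taylor expansion of the activation $\psi$ at $0$ to approximate $C^r$ functions of $d$ variables at the rate $n^{-r/d}$ with $n$ hidden units (see also Mhaskar [2]). Their perceptrons have no thresholds, their inner weights are positive and arbitrarily small, and their output weights blow up. Any smooth $\psi$ with no vanishing derivative at $0$ will do. *Can some such $\psi$ give a better exponent?*

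The matching lower bounds that we know of need one of three extra assumptions: continuous dependence of the weights on the target [3], a special activation such as the logistic function or a spline [4, 5], or a growth bound on the output weights, as in the recent study [6] of analytic and Gevrey activations. Without them, the available bound is $n^{-r/(d-1)}$, which holds for sums of arbitrary ridge functions [7]. Maiorov and Pinkus [8] attained this last rate with an analytic sigmoid and unbounded thresholds.

We show that, for the perceptrons of [1], the dividing line is the Denjoy–Carleman condition. On the quasianalytic side we prove a converse to the construction of [1]: for infinitely many $n$, *every* perceptron with $n$ units is exponentially close, near the origin, to its Taylor polynomial of degree $O(n\log^2n)$ (Theorem 1). This yields the lower bound (Theorem 2). Theorems 3 and 4 show that quasianalyticity, the restriction to infinitely many $n$, and the absence of thresholds are all needed.

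**Notations:**

- $\|f\|_K:=\sup_K|f|$, and $T_Df$ is the Taylor polynomial of $f$ at $0$ of degree $<D$.
- $K_+:=[0,1]^d$ and $K_\pm:=[-1,1]^d$. For a fixed $\eta>0$, $W_+:=\,]0,\eta[^d$ and $W_\pm:=\,]-\eta,\eta[^d$.
- For an integer $r\ge1$, $\mathcal F_r(K)$ is the set of $f\in C^r(K)$ whose partial derivatives of orders $0,\dots,r$ are bounded by $1$.
- $(\mu_k)_{k\ge1}$ is a nondecreasing sequence with $\mu_k\ge k$. We set $M_0:=1$ and $M_k:=\mu_1\cdots\mu_k$. The class $C^\mu$ consists of the $\psi\in C^\infty(\mathbb R)$ such that $\|\psi^{(k)}\|_{[-\tau,\tau]}\le AB^kM_k$ for some $A,B,\tau>0$ and all $k$. It is *quasianalytic* if $\sum1/\mu_k=\infty$. The choice $\mu_k=k$ gives the functions analytic at $0$.
- $\ell_n:=1$ if $\mu_k=k$ for all $k$, and $\ell_n:=(\log n)^{-3}$ otherwise.

**Definition:** An $(n,\psi)$-perceptron with weights in $W$ is a function $\phi(x)=\sum_{i=1}^n\lambda_i\psi(\alpha_i\cdot x)$ with $\lambda_i\in\mathbb R$ and $\alpha_i\in W$. We set
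$$E_n(f;K,W):=\inf_\phi\|f-\phi\|_K,\qquad \mathcal E_n^r(K,W):=\sup_{f\in\mathcal F_r(K)}E_n(f;K,W).$$
We call $\psi\in C^\infty(\mathbb R)$ *admissible* if $\psi^{(k)}(0)\ne0$ for all $k\ge0$.

## 2. Taylor truncation on a compact set of $\mathbb R$

In this section $\|\psi^{(k)}\|_{[0,1]}\le M_k$ for all $k$, and $\phi$ is an $(n,\psi)$-perceptron with weights in $[0,1]$. Its Taylor coefficients are
$$\phi_k=a_km_k,\qquad\text{where}\quad a_k:=\frac{\psi^{(k)}(0)}{k!},\quad m_k:=\sum_i\lambda_i\alpha_i^k .$$
The first proposition replaces a bound on the output weights: any $n$ moments control all later ones. It uses a standard comparison argument for Descartes systems (see [9]).

**Proposition 1:** *Let $S$ be a set of $n$ positive integers and $m^*:=\max_{k\in S}|m_k|$. For every integer $k>\max(S\cup\{15\})$,*
$$|m_k|\le e^{2k}m^*,\qquad \|\phi^{(k)}\|_{[0,1]}\le e^{3k}M_{n+k}\,m^* .\tag{1}$$

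**Proof:** Units with $\alpha_i=0$ play no role. After merging units and adding null ones, we may assume that the $\alpha_i$ are distinct and lie in $]0,1]$.

*1) The moments.* A nonzero combination of $p$ exponentials $t\mapsto b^t$, $b>0$, has at most $p-1$ real zeros, counted with multiplicity. Write $S=\{k_1<\dots<k_n\}$, and let $L_s$ be the combination of the functions $\alpha_i^t$ such that $L_s(k_l)=\delta_{sl}$. Then $m_k=\sum_sm_{k_s}L_s(k)$. The only zeros of $L_s$ are the simple zeros $k_l$, $l\ne s$, so its sign on $]k_n,\infty[$ is $(-1)^{n-s}$.

Replace one of the bases by a number $b$ larger than all of them, and let $\tilde L_s$ be the new function. By the count of zeros, its coefficient of $b^t$ is nonzero. Letting $t\to\infty$ shows that this coefficient has sign $(-1)^{n-s}$. The difference $\tilde L_s-L_s$ involves at most $n+1$ exponentials and vanishes on $S$, hence nowhere else. It therefore also has sign $(-1)^{n-s}$ on $]k_n,\infty[$, and $|L_s(k)|\le|\tilde L_s(k)|$.

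In this way, replace $\alpha_1,\dots,\alpha_n$ successively by $e^{\varepsilon},\dots,e^{n\varepsilon}$. We get
$$|L_s(k)|\le e^{\varepsilon(k-k_s)}\prod_{l\ne s}\left|\frac{e^{\varepsilon k}-e^{\varepsilon k_l}}{e^{\varepsilon k_s}-e^{\varepsilon k_l}}\right|\ \xrightarrow[\varepsilon\downarrow0]{}\ \prod_{l\ne s}\frac{k-k_l}{|k_s-k_l|}\le\frac{k^{n-1}}{(s-1)!\,(n-s)!}.$$
The sum of these bounds over $s$ is $(2k)^{n-1}/(n-1)!\le e^{2k}$.

*2) The derivatives.* Fix $x\in[0,1]$ and set $g(\alpha):=\psi^{(k)}(\alpha x)$. Newton's interpolation formula gives
$$\phi^{(k)}(x)=\sum_{l<n}g[\alpha_1,\dots,\alpha_{l+1}]\sum_i\lambda_i\alpha_i^k\prod_{s\le l}(\alpha_i-\alpha_s).$$
The divided difference has modulus at most $M_{k+l}/l!$. Expanding the product and using 1), the inner sum has modulus at most $2^le^{2(k+l)}m^*$. The total is at most $e^{2e^2}e^{2k}M_{n+k}m^*$, and $2e^2<15<k$. □

The Taylor series of $\phi$ may diverge. We sum it by a finite form of Carleman's method [10], moving in small steps as in Bang's work [11]. What matters here is that the method acts on each coefficient separately, so it preserves gaps. Set
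$$\gamma_s:=2^s/\mu_{2^{s+2}} .$$

**Proposition 2:** *Keep the notations of Proposition 1. Let $I$ be a finite nonempty set of integers with $N:=2^{\min I}>\max(S\cup\{15\})$, and let $\Gamma:=\sum_{s\in I}\gamma_s$. There are numbers $\omega_k\in[0,1]$, equal to $1$ for $k<N$ and to $0$ for $k\ge\sum_{s\in I}2^s$, such that*
$$\Big|\phi(x)-\sum_k\omega_k\phi_kx^k\Big|\le2M_nm^*\Big(\frac{e^5x}{\Gamma}\Big)^N\tag{2}$$
*whenever $x\in[0,1]$ and $e^5x\le\Gamma/2$.*

**Proof:** Let $R_s(z):=\sum_{l<2^s}z^l/l!$, and define $\omega_k$ by
$$\prod_{s\in I}R_s(\gamma_sz/\Gamma)=\sum_k\omega_kz^k/k!.$$
Comparison with $\prod_se^{\gamma_sz/\Gamma}=e^z$ gives the stated properties of the $\omega_k$.

Below, the indices $s,u$ range over $I$. Put $h_s:=x\gamma_s/\Gamma$, $y_s:=\sum_{u>s}h_u$ and $F_s:=\prod_{u<s}R_u(h_u\partial)\,\phi$, where $\partial$ denotes differentiation. The difference in (2) is the telescoping sum
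$$\sum_{s}\Big(F_s(y_s+h_s)-\big(R_s(h_s\partial)F_s\big)(y_s)\Big).$$
By Taylor's formula, the term of index $s$ has modulus at most
$$\sum_{(l_u)}\ \prod_{u\le s}\frac{h_u^{l_u}}{l_u!}\ \|\phi^{(k)}\|_{[0,1]},\qquad k:=\sum_{u\le s}l_u,$$
where $l_s=2^s$ and $0\le l_u<2^u$ for $u<s$.

Cut the product $M_{n+k}/M_n=\mu_{n+1}\cdots\mu_{n+k}$ into consecutive groups of $l_u$ factors, in increasing order of $u$. Since $n\le\max S<N$, the indices in group $u$ are at most $n+2^{u+1}\le2^{u+2}$. So (1) gives
$$\|\phi^{(k)}\|_{[0,1]}\le M_nm^*\prod_{u\le s}(e^32^u/\gamma_u)^{l_u}.$$
With $v:=e^3x/\Gamma\le1$, the term of index $s$ is therefore at most
$$M_nm^*\,\frac{(v2^s)^{2^s}}{(2^s)!}\prod_{u<s}e^{v2^u}\le M_nm^*(e^2v)^{2^s}.$$
As $e^2v\le1/2$, summing over $s$ gives (2). □

We also need a classical estimate of Müntz type.

**Proposition 3:** *Let $\Sigma$ be a set of positive integers with $\sum_{l\in\Sigma}1/l\le1$, let $D\ge1$ be an integer, and let $P=\sum p_kx^k$ be a polynomial with exponents in $[0,D[\,\cup\,\Sigma$. With $C_0:=108e^6$, we have for all $k$ and all $H>0$*
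$$|p_k|H^k\le C_0^{\max(k,D)}\|P\|_{[0,H]}.$$

**Proof:** We may take $H=1$. The formula for the $L^2(0,1)$-distance from $x^k$ to a span of other monomials (see [9]) gives
$$|p_k|\le\sqrt{2k+1}\,\prod_{l\ne k}\frac{k+l+1}{|k-l|}\ \|P\|_{[0,1]},$$
where $l$ runs over the exponents of $P$. Let $E:=\max(k,D)$. All factors exceed $1$, so those with $l\le2E$, together with the square root, contribute at most
$$(k+2E+1)\frac{(k+2E)!}{k!\,k!\,(2E-k)!}\le4^E3^{3E}.$$
A factor with $l>2E$ has $l\in\Sigma$ and equals $1+\frac{2k+1}{l-k}\le e^{6E/l}$. □

**Theorem 1:** *Assume that $\sum1/\mu_k=\infty$. There are $c>0$ and infinitely many $n$, each with an integer $D\in[n,40n\log^2n]$, such that every $(n,\psi)$-perceptron $\phi$ with weights in $[0,1]$ satisfies*
$$\|\phi-T_D\phi\|_{[0,c\ell_n]}\le2^{-D}\|\phi\|_{[0,1]}.$$

**Proof:** We look for a block of Taylor coefficients of $\psi$ which $n$ units cannot cancel, and which dominates the following coefficients outside a sparse set.

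*1) The blocks.* For $j\ge4$, let $n_j:=\lfloor2^j/j^2\rfloor$. Let $S_j$ consist of $n_j$ integers of $[2^j,2^{j+1}[$ at which $|a_k|$ is largest, and set
$$\beta_j:=\min_{k\in S_j}|a_k|,\qquad\Sigma:=\bigcup_{j\ge4}S_j .$$
Then $\sum_{l\in\Sigma}1/l\le\sum_{j\ge4}j^{-2}<1$, and $|a_k|\le\beta_j$ for $k\in[2^j,2^{j+1}[\,\setminus\Sigma$. Note also that $\gamma_{s+1}\le2\gamma_s$, and that $\sum\gamma_s=\infty$ by Cauchy condensation.

Put $\theta:=1/(4C_0)$, and fix $H_0\in\,]0,e^{-5}/2]$ with $2e^2H_0^{3/4}\le\theta/2$. For a given $j$ we take $n:=n_j$, $D:=2^{j+3}$ and $S:=S_j$.

*Claim. For infinitely many $j$ there is $H\in[j^{-3},H_0]$, equal to $H_0$ in the case $\mu_k=k$, with the following property. For every $\phi$ and every $\varepsilon>0$, there is a polynomial $P$ with exponents in $[0,D[\,\cup\,\Sigma$ such that $T_DP=T_D\phi$ and*
$$\|\phi-P\|_{[0,H]}\le\varepsilon+\beta_jm^*(\theta H^{1/4})^D.\tag{3}$$

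We shall apply Proposition 2 with $\min I\ge j+3$, and let $P$ be the sum of the terms $\omega_k\phi_kx^k$ with $k<D$ or $k\in\Sigma$. We shall ensure that
$$|a_k|\le2^k\beta_j\qquad\text{whenever } k\ge D,\ k\notin\Sigma,\ \omega_k\ne0.\tag{4}$$
By (1), the sum of the omitted terms is then bounded on $[0,H]$ by
$$2\beta_jm^*(2e^2H)^D\le\tfrac12\beta_jm^*(\theta H^{1/4})^D.$$
It remains to choose $j$, $I$ and $H$ so that (4) holds and the error (2) is small enough. Let $\mathcal L:=\{j:\beta_j>1\}$.

*2) The claim when $\mathcal L$ is finite.* This covers the case $\mu_k=k$, in which $|a_k|\le1$. The nonnegative sequence $\beta_j2^{-2^j}$ tends to $0$, so infinitely many of its terms are at least as large as all later ones. For such a $j$ we have $\beta_s\le2^{2^s}\beta_j$ for all $s>j$. Hence (4) holds for any $I$.

Take $H:=H_0$. Since $\sum\gamma_s=\infty$, we can choose $I$ with $\Gamma\ge1$ and $\min I$ so large that the error (2) is at most $\varepsilon$ on $[0,H]$.

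*3) The claim when $\mathcal L$ is infinite.* For $j\in\mathcal L$, let $j'$ be the next element of $\mathcal L$. The intervals $[j+3,j'+2]$ cover all large integers. Hence $\sum_{s=j+3}^{j'+2}\gamma_s\ge j^{-2}$ for infinitely many $j\in\mathcal L$. Take such a $j$, sufficiently large, and set
$$j'':=\max(j+3,j'-1),\qquad I:=\{s\in[j+3,j'']:\gamma_s\ge2^{-s}\},\qquad H:=j^{-3}.$$
As $\gamma_{j''+1}+\gamma_{j''+2}+\gamma_{j''+3}\le14\gamma_{j''}$, we have
$$\Gamma\ge\frac1{15j^2}-2^{-j-2}\ge\frac1{16j^2}.$$
If $j''=j+3$, then $\omega_k=0$ for $k\ge D$ and (4) is void. Otherwise $\omega_k=0$ for $k\ge2^{j'}$, and (4) follows from $\beta_s\le1<\beta_j$ for $j<s<j'$.

Let $s:=\min I$, so that $N=2^s\ge D$. Then $\mu_n\le2^s/\gamma_s\le4^s$ and $n\le2^j/j\le2^s/s$, whence $M_n\le\mu_n^n\le4^N$. For large $j$, the error (2) on $[0,H]$ is thus at most
$$2m^*(64e^5/j)^N\le\tfrac12m^*(\theta j^{-3/4})^D\le\tfrac12\beta_jm^*(\theta H^{1/4})^D.$$
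The claim is proved.

*4) Absorbing the error.* Choose $k\in S_j$ with $|m_k|=m^*$. Since $k<D/4$, Proposition 3 gives
$$\beta_jm^*H^{D/4}\le|\phi_k|H^k\le C_0^D\|P\|_{[0,H]}.$$
So (3) becomes $\|\phi-P\|_{[0,H]}\le\varepsilon+4^{-D}\|P\|_{[0,H]}$. In particular $\|P\|_{[0,H]}\le2(\|\phi\|_{[0,1]}+\varepsilon)$. By Proposition 3 again,
$$\|P-T_D\phi\|_{[0,\theta H]}\le\sum_{k\ge D}(C_0\theta)^k\|P\|_{[0,H]}=\tfrac43\,4^{-D}\|P\|_{[0,H]}.$$
Adding the two errors and letting $\varepsilon\to0$, we obtain
$$\|\phi-T_D\phi\|_{[0,\theta H]}\le5\cdot4^{-D}\|\phi\|_{[0,1]}\le2^{-D}\|\phi\|_{[0,1]}.$$
Finally $j\le2\log n$ for large $j$, which gives the stated bounds on $D$ and on the length of the interval. □

**Remarks:**

- The degree is optimal up to the factor $\log^2n$: for admissible $\psi$, the monomial $x^{n-1}$ is a limit of $(n,\psi)$-perceptrons [1].
- Estimates valid only along a subsequence also occur in the work of Coman and Poletsky [12] on polynomials restricted to graphs of entire functions.

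## 3. Lower bounds on a compact set of $\mathbb R^d$

In this section $(K,W)$ is either $(K_+,W_+)$ or $(K_\pm,W_\pm)$. For a function $g$, we let $g^\circ$ be $g$ itself in the first case, and its even part $\frac12(g(x)+g(-x))$ in the second.

**Proposition 4:** *Let $\psi$ belong to a quasianalytic class $C^\mu$. There are $c\in\,]0,1]$ and infinitely many $n$, each with an integer $D\in[n,40n\log^2n]$, such that every $(n,\psi)$-perceptron with weights in $W$ satisfies*
$$\|\phi^\circ-T_D\phi^\circ\|_{[0,c\ell_n]^d}\le2^{-D}\|\phi\|_K.$$

**Proof:** For suitable $A,\sigma>0$, the function $\psi_1(t):=\psi^\circ(\sigma t)/A$ satisfies the assumption of Section 2. Let $y$ have its coordinates in $[0,\min(1,\sigma/(d\eta))]$. In both cases,
$$\phi^\circ(ty)=\sum_iA\lambda_i\,\psi_1\Big(\frac{|\alpha_i\cdot y|}{\sigma}\,t\Big),\qquad0\le t\le1.$$
This is an $(n,\psi_1)$-perceptron in $t$ with weights in $[0,1]$. It is bounded by $\|\phi\|_K$, and its Taylor polynomial is $(T_D\phi^\circ)(ty)$. Apply Theorem 1. □

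We now count sign patterns, as in [4]. Warren's theorem [13] states that $N$ real polynomials of degree at most $D$ in $v\le N$ variables take at most $(4eDN/v)^v$ sign vectors in $\{-1,1\}^N$.

**Theorem 2:** *Let $\psi$ belong to a quasianalytic class $C^\mu$, let $d,r\ge1$ and $\eta>0$, and let $(K,W)$ be $(K_+,W_+)$ or $(K_\pm,W_\pm)$. Then:*

*i) there is $c>0$ such that, for infinitely many $n$,*
$$\mathcal E_n^r(K,W)\ge c\,\ell_n^{\,r}\,(n\log n)^{-r/d};$$

*ii) for all $f$ in a residual subset of $C^r(K)$, $\ \limsup_n n^sE_n(f;K,W)=\infty$ for every $s>r/d$.*

**Proof:** Fix $f_0\in C^r(K)$ and $\delta>0$. Take $n$ and $D$ from Proposition 4, with $n$ large. Let $L:=\lceil(5(d+1)n\log n)^{1/d}\rceil$, and cut $[0,c\ell_n]^d$ into $N:=L^d$ cubes of side $h:=c\ell_n/L$, with centres $x_1,\dots,x_N$.

Each number $T_D\phi^\circ(x_l)-f_0^\circ(x_l)$ is a polynomial of degree at most $D$ in the $v:=(d+1)n$ parameters of $\phi$. For large $n$,
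$$(4eDN/v)^v\le n^{3v}<2^N.$$
So some vector $(\epsilon_l)\in\{-1,1\}^N$ is never the sign vector of these numbers.

Fix a smooth $\chi$ supported in $]-\frac12,\frac12[^d$, with derivatives of orders $0,\dots,r$ bounded by $1$ and $\kappa:=\chi(0)>0$. Set
$$g(x):=h^r\sum_l\epsilon_l\,\chi\Big(\frac{x-x_l}h\Big).$$
If $K=K_\pm$, replace $g(x)$ by $g(x)+g(-x)$. Then $g\in\mathcal F_r(K)$ and $g^\circ=g$. Put $f:=f_0+\delta g$.

For every $\phi$ there is an $l$ with $\epsilon_l\big(T_D\phi^\circ(x_l)-f_0^\circ(x_l)\big)\le0$. Consequently,
$$\delta\kappa h^r\le|f^\circ(x_l)-T_D\phi^\circ(x_l)|\le\|f-\phi\|_K+2^{-D}\|\phi\|_K\le2\|f-\phi\|_K+2^{-n}(\|f_0\|_K+\delta).$$
For large $n$ this gives $E_n(f;K,W)\ge\delta\kappa h^r/4$.

Taking $f_0=0$ and $\delta=1$ proves i). Since $f_0$ and $\delta$ are arbitrary, each closed set
$$\{f\in C^r(K):\ E_n(f;K,W)\le An^{-s}\text{ for all }n\},\qquad s>r/d,$$
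has empty interior. Taking the union over integers $A$ and rationals $s>r/d$ proves ii). □

## 4. Design of the activation function

We shall use the following result of [1].

**(AP)** *If $\psi$ is admissible, every polynomial of degree at most $q$ is a uniform limit on $K_\pm$ of perceptrons with $\binom{q+d}d$ units and weights in $W_+$.*

To see that the weights may be taken positive, choose points $c_i\in\,]0,1[^d$ that are unisolvent for degree $q$. Matching the Taylor polynomial of $\sum\lambda_i\psi(hc_i\cdot x)$ to the target gives $\lambda_i=O(h^{-q})$, so the remainder is $O(h)$.

### 4.1. One variable

As in [8], we store a list of functions inside the activation. Here they are stored near the origin and retrieved by dilation.

**Proposition 5:** *Given $\varepsilon,\tau>0$, there are $G\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\xi>0$ with the following property. Let $J$ be $[0,1]$ or $[-1,1]$, and let $\|F-G\|_{\tau J}\le\xi$. Then every 1-Lipschitz function $g$ on $J$ satisfies*
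$$\|g-g(0)-\lambda F(h\,\cdot)\|_J\le\varepsilon$$
*for some $\lambda\in\mathbb R$ and $h\in\,]0,\tau]$.*

**Proof:** By compactness, there are $g_1,\dots,g_L\in C_c^\infty(\mathbb R\setminus\{0\})$ such that every 1-Lipschitz function on $[-1,1]$ vanishing at $0$ is within $\varepsilon/3$ of one of them. Choose $\tau=h_1>\dots>h_L>0$ so that $g_u(t/h_u)$ vanishes on $[-h_l,h_l]$ whenever $u<l$. Set
$$G(t):=\sum_l\zeta^lg_l(t/h_l).$$
For small $\zeta\in\,]0,1[$, we have $\|\zeta^{-l}G(h_l\,\cdot)-g_l\|_{[-1,1]}\le\varepsilon/3$ for all $l$. Take $\xi:=\zeta^L\varepsilon/3$. If $J=[0,1]$, first extend $g$ evenly. □

**Proposition 6:** *Let $(\varepsilon_q)_{q\ge1}$ be positive and nonincreasing.*

*i) If $\sum1/\mu_k<\infty$, there is an admissible $\psi\in C^\mu$ such that, for every $q$ and every 1-Lipschitz $g$ on $[-1,1]$,*
$$\|g-Q-\lambda\psi(h\,\cdot)\|_{[-1,1]}\le\varepsilon_q$$
*for some $\lambda\in\mathbb R$, some $h\in\,]0,1/q]$ and some polynomial $Q$ of degree at most $q$.*

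*ii) There is an admissible entire $\psi$ such that, for every $q$ and every 1-Lipschitz $g$ on $[0,1]$,*
$$\|g-Q-\lambda\psi(h\,\cdot)-\lambda'\psi(-h\,\cdot)\|_{[0,1]}\le\varepsilon_q$$
*for some $\lambda,\lambda'\in\mathbb R$ and some $h,Q$ as in i). For infinitely many $q$, one can take $\lambda'=0$ for all $g$.*

**Proof:** *i)* Suppose that $\tilde G_1,\dots,\tilde G_{q-1}\in C_c^\infty(\mathbb R\setminus\{0\})$ have been built. Choose $\tau_q\in\,]0,1/q]$ so that they all vanish on $[-\tau_q,\tau_q]$. Let $G_q,\xi_q$ be given by Proposition 5 for $(\varepsilon_q,\tau_q)$.

Let $\tilde G_q$ be the convolution of $G_q$ with all the uniform probability densities on $[-1/\mu_k,1/\mu_k]$, $k\ge k_0$. For $k_0$ large, $\tilde G_q$ has compact support avoiding $0$ and is within $\xi_q/3$ of $G_q$. The derivative of the $k$-th density is a measure of total variation $\mu_k$, so
$$\|\tilde G_q^{(k)}\|_{\mathbb R}\le\|G_q^{(k_0-1)}\|_{\mathbb R}\ \mu_{k_0}\cdots\mu_k\qquad(k\ge k_0).$$
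Thus $\|\tilde G_q^{(k)}\|_{\mathbb R}\le C_qM_k$ for some $C_q$ and all $k\ge0$.

Choose positive numbers $\delta_q$ successively, and then positive numbers $b_k\le1/k!$, so small that $\sum_q\delta_qC_q\le1$ and, for every $q$,
$$\sum_{p>q}\delta_pC_p\le\frac{\delta_q\xi_q}3,\qquad\sum_{k>q}b_k\le\frac{\delta_q\xi_q}3 .$$
This is possible because each number occurs in only finitely many of these tails. The function
$$\psi(t):=\sum_{k\ge0}b_kt^k+\sum_{q\ge1}\delta_q\tilde G_q(t)$$
belongs to $C^\mu$, and $\psi^{(k)}(0)=k!\,b_k>0$. On $[-\tau_q,\tau_q]$, the function $F:=\delta_q^{-1}\big(\psi-\sum_{k\le q}b_kt^k\big)$ is within $\xi_q$ of $G_q$. Proposition 5 concludes.

*ii)* We interlace two lists, one in the even part of $\psi$ and one in the odd part. The idea resembles Mandelbrojt's splitting of a smooth function into two quasianalytic ones [14].

Let $q_0:=1$. For $j\ge1$, let $G_j,\xi_j$ be given by Proposition 5 for $(\varepsilon_{q_{j-1}},1/q_{j-1})$. Since $G_j(0)=0$, there is a polynomial $P_j$ with
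$$P_j(-t)=(-1)^jP_j(t),\qquad\|P_j-G_j\|_{[0,1]}\le\xi_j/3 .$$
Pick an integer $q_j>\max(q_{j-1},\deg P_j)$, and let $C_j:=\max\{|P_j(z)|:z\in\mathbb C,\ |z|\le j\}$.

As before, choose positive $\delta_j$ and $b_k\le1/k!$ with $\sum_j\delta_jC_j\le1$ and, for every $j\ge2$,
$$\sum_{s>j}\delta_sC_s\le\frac{\delta_j\xi_j}3,\qquad\sum_{k>q_{j-2}}b_k\le\frac{\delta_j\xi_j}3 .$$
Then $\psi(t):=\sum_kb_kt^k+\sum_j\delta_jP_j(t)$ is entire. It is admissible provided each $b_k$ avoids one value, which we arrange.

Given $q$, choose $j\ge2$ with $q_{j-2}\le q\le q_{j-1}$. In $\frac12\big(\psi(t)+(-1)^j\psi(-t)\big)$ the polynomial $P_{j-1}$ cancels. On $[0,1]$ this function is therefore the sum of $\delta_jG_j$, a polynomial of degree at most $q_{j-2}$, and an error bounded by $\delta_j\xi_j$. Proposition 5 gives the first assertion.

The same decomposition holds for $\psi$ itself, with a polynomial of degree at most $q_{j-1}$. So we may take $\lambda'=0$ when $q=q_{j-1}$. □

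**Theorem 3:** *Let $d=1$, and let $(e_n)$ be any sequence of positive numbers.*

*i) Every non-quasianalytic class $C^\mu$ contains an admissible $\psi$ such that, for every $\eta>0$ and $K\in\{K_+,K_\pm\}$, we have $\mathcal E_n^1(K,W_+)\le e_n$ for all large $n$.*

*ii) There is an admissible entire $\psi$ such that, for every $\eta>0$, we have $\mathcal E_n^1(K_+,W_\pm)\le e_n$ for all large $n$, and $\mathcal E_n^1(K_+,W_+)\le e_n$ for infinitely many $n$.*

**Proof:** Apply Proposition 6 with $\varepsilon_q\le e_{q+3}$, and take $q>1/\eta$. By (AP), the polynomial $Q$ costs $q+1$ further units. □

### 4.2. Several variables

**Theorem 4:** *The activations of Theorem 3 can be chosen so that, for all $d\ge2$, $r\ge1$ and $\eta>0$:*

*i) the non-quasianalytic one satisfies $\mathcal E_n^r(K,W_+)=O(n^{-r/(d-1)})$ for $K\in\{K_+,K_\pm\}$;*

*ii) the entire one satisfies $\mathcal E_n^r(K_+,W_\pm)=O(n^{-r/(d-1)})$, and the same bound holds for $\mathcal E_n^r(K_+,W_+)$ along a subsequence.*

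**Proof:** For each $d$ and $p$, choose $m:=\binom{p+d-1}{d-1}$ vectors $v_i\in\,]0,1/d[^d$ such that no nonzero form of degree $p$ vanishes at all of them. The same then holds in every degree $k\le p$, as one sees on multiplying by $x_1^{p-k}$. By duality, the powers $(v_i\cdot x)^k$ span the forms of degree $k$. Hence every polynomial $P$ of degree at most $p$ can be written
$$P(x)=\sum_{i=1}^mg_i(v_i\cdot x),$$
with univariate polynomials $g_i$ depending linearly on $P$. The sum of their Lipschitz constants on $[-1,1]$ is at most $\Lambda(d,p)\|P\|_{K_+}$, for some finite $\Lambda(d,p)$.

In Proposition 6, take $\varepsilon_q$ so small that, in addition,
$$\Lambda(d,q^2)\,\varepsilon_q\le2^{-q}\qquad\text{for }2\le d\le q.$$
Let $f\in\mathcal F_r(K)$ and $q>\max(d,1/\eta)$. Jackson's theorem on the cube provides $P$ of degree at most $q^2$ with $\|f-P\|_K\le Cq^{-2r}$, where $C$ depends only on $d$ and $r$.

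We have $v_i\cdot x\in[0,1]$ on $K_+$ and $v_i\cdot x\in[-1,1]$ on $K_\pm$. So Proposition 6 replaces each $g_i(v_i\cdot x)$ by at most two units and a polynomial of degree at most $q$, with total error at most $(1+C)2^{-q}$. We add up all these polynomials and apply (AP) once. The resulting error is $O(q^{-2r})$, and the number of units is at most
$$2\binom{q^2+d-1}{d-1}+\binom{q+d}d=O\big(q^{2(d-1)}\big).$$
Taking the largest $q$ allowed by $n$ gives the rates. In case ii), only weights in $W_+$ are used for those $q$ for which $\lambda'=0$. □

**Remarks:**

- By Theorems 3 ii) and 4 ii), "infinitely many $n$" cannot be replaced by "all large $n$" in Theorem 2, even for admissible entire activations.
- The substitution $x\mapsto\frac12(x+(1,\dots,1))$ transfers Theorem 4 ii) to $K_\pm$, at the price of thresholds of size at most $d\eta/2$. Thus on $[-1,1]^d$, with small weights of both signs, a single entire activation has exponent exactly $r/d$ without thresholds, and attains $r/(d-1)$ with arbitrarily small ones.

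## 5. Conclusion

For threshold-free perceptrons on $[0,1]^d$ with weights in $]0,\eta[^d$, a class $C^\mu$ contains an activation satisfying $\mathcal E_n^r=O(n^{-s})$ for some $s>r/d$ if and only if $\sum1/\mu_k<\infty$. In particular, the exponent obtained in [1] is optimal for every admissible analytic activation, however large the output weights. The activations of Section 4 serve only to mark the limits of this statement. We do not know whether the logarithmic factors in Theorem 2 can be removed.
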